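# Optimal Stepsize Extrapolation for Nonsmooth Contractive SA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-stepsize nonsmooth contractive stochastic approximation (SA) can have a bias of the order of the square root of the stepsize. Richardson-Romberg (RR) extrapolation removes this term on each fixed, directionally differentiable problem. We ask how much bias can be removed *uniformly* over all contractions. Under nondegenerate noise, the minimax error of recovering the fixed point from the stationary means at small stepsizes $\alpha_1,\dots,\alpha_k$ is of order $(\sum_j1/\alpha_j)^{-1/2}$. An explicit nonlinear rule attains this order for every contraction norm, with no differentiability assumption. Linear rules are in general strictly worse. For strongly convex SGD, the best $k$-point RR scheme reduces the worst-case bias by the factor $k^{-\phi^*/\pi+o(1)}$, where $\phi^*$ is the half-angle of the largest sector in which no partition function of the class vanishes. This exponent is $1/2$ in dimension one and of order $d^{-1/2}$ in dimension $d$. The main tool is a quantitative meromorphic continuation of the bias to complex stepsizes.

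## 1. Introduction

Many algorithms in reinforcement learning and optimization solve a fixed-point equation $\mathcal T(\theta^*)=\theta^*$ by the SA recursion
$$\theta_{t+1}^{(\alpha)}=\theta_t^{(\alpha)}+\alpha\big(\widetilde{\mathcal T}(x_t,\theta_t^{(\alpha)})-\theta_t^{(\alpha)}\big),\tag{1}$$
where the data $x_t$ are i.i.d. and $\mathcal T=\mathbb E\,\widetilde{\mathcal T}(x_0,\cdot)$ is a contraction. With a constant stepsize $\alpha$, long-run averages of the iterates converge to a stationary mean $\mu(\alpha)$, which usually differs from $\theta^*$. RR extrapolation reduces this bias by taking a linear combination of $\mu(\alpha_1),\dots,\mu(\alpha_k)$.

For smooth operators, the weights come from an expansion of $\mu$ in powers of $\alpha$ (Dieuleveut et al. 2020, Huo et al. 2023). Zhang et al. (2024) treat operators that are only directionally differentiable at $\theta^*$. They prove $\mu(\alpha)=\theta^*+\sqrt\alpha\,\mathbb E[Y]+o(\sqrt\alpha)$ for a limit $Y$, and cancel the leading term with two stepsizes. Zhang and Xie (2026) allow Markovian data and give a three-stepsize scheme that works without knowing whether the operator is smooth at $\theta^*$.

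These guarantees fix the problem and let $\alpha\to0$. A user fixes the stepsizes and does not know the problem. The operator may then have a kink at a distance of order $\sqrt\alpha$ from $\theta^*$, as Q-learning does when two actions are nearly tied. Neither expansion describes this situation. We therefore ask:

> *How accurately do $\mu(\alpha_1),\dots,\mu(\alpha_k)$ determine $\theta^*$ when $\mathcal T$ is only known to be a contraction, and does RR extrapolation achieve this accuracy?*

**Our Contributions:** The first answer is given by the *effective stepsize*
$$\alpha_{\rm eff}:=\Big(\frac1{\alpha_1}+\dots+\frac1{\alpha_k}\Big)^{-1}.$$
In dimension $d\ge2$, every rule has worst-case error at least $c\sqrt{\alpha_{\rm eff}}$ (Theorem 1). An explicit rational rule has error at most $C\sqrt{\alpha_{\rm eff}}$ once the stepsizes are small (Theorem 2). The constants depend neither on $k$ nor on the ratios of the stepsizes. A run with stepsize $\alpha$ relaxes on the time scale $1/\alpha$. Thus optimal extrapolation is worth as much as a single run with the same total relaxation time.

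We next show that RR extrapolation is not optimal (Theorem 3). With $k$ stepsizes no smaller than $\alpha$, the nonlinear rule achieves $\sqrt\alpha\,k^{-1/2}$ in every dimension. For strongly convex SGD, the best linear rule achieves only $\sqrt\alpha\,k^{-\rho+o(1)}$ with $\rho\asymp d^{-1/2}$. We identify $\rho$ exactly in terms of the complex zeros of $\beta\mapsto\int e^{-\beta U}$, where $U$ is the objective.

Finally, we show that the lower bound holds for Q-learning with a unique optimal policy (Theorem 4), and we find the minimax error when the means are known only approximately (Corollary 1).

### 1.1. Challenges of Applying Existing Techniques

Existing analyses cancel the terms of an expansion at $\alpha=0$. The class of contractions is invariant under dilations about $\theta^*$, so any behavior of $\mu$ seen at one scale occurs at every scale for some operator. No expansion can hold uniformly over the class.

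Accurate $k$-point rules also have very large weights. Bounds on the individual biases say nothing about the cancellation in such a combination. We need regularity of $\mu$ to all orders, although $\mathcal T$ is merely Lipschitz and need not be a gradient.

### 1.2. Complex Stepsize Technique

**Step 1: Reduction to a diffusion.** Up to a uniform error $\mathcal O(\alpha^{3/4})$, the bias equals the stationary bias $m(\alpha)$ of a diffusion with noise level $\alpha$. We keep the whole operator in the drift.

**Step 2: Continuation to complex noise levels.** We solve the Poisson equation of this diffusion with a complex diffusion coefficient. This shows that $m$ is meromorphic in the right half-plane, and is a quotient of bounded holomorphic functions on a slightly smaller domain.

**Step 3: Interpolation.** If two such quotients agree at $k$ points, then cross-multiplying gives a holomorphic function with $k$ zeros. A Blaschke product makes this function small down to the scale $\alpha_{\rm eff}$. A linear rule cannot clear denominators, and is limited by the poles closest in angle to the real axis.

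### 1.3. Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb H=\{\operatorname{Re}z>0\}$, and $\log^\pm x=\max(\pm\log x,0)$. The variable $G$ is standard normal. The Hardy space $H^2$ of $\mathbb H$ has norm $\|F\|^2=\frac1{2\pi}\int|F(iy)|^2dy$ and reproducing kernel $1/(z+\bar z')$. In particular, $|F(z)|\le\|F\|/\sqrt{2\operatorname{Re}z}$. Unless stated otherwise, positive constants $c,C$ depend only on the class parameters of Section 2.1 and may change from line to line.

**Paper organization.** Section 2 states the main results. Sections 3 and 4 treat Q-learning and inexact means. Section 5 outlines the proofs, which are given in full in the e-companion after a discussion of related work.

## 2. Extrapolation for Nonsmooth SA with I.I.D. Noise

### 2.1. Model Setup

Fix $d$, a norm $\|\cdot\|_c$ on $\mathbb R^d$, $\gamma\in(0,1)$ and $K\ge4d(d+2)$. Let $w(\theta)=\widetilde{\mathcal T}(x_0,\theta)-\mathcal T(\theta)$ and $\Sigma=\operatorname{Var}(w(\theta^*))$.

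**Assumption 1 (Contraction).** $\|\mathcal T(\theta)-\mathcal T(\theta')\|_c\le\gamma\|\theta-\theta'\|_c$ for all $\theta,\theta'$.

**Assumption 2 (Noise).** $\mathbb E|w(\theta)-w(\theta')|^4\le K|\theta-\theta'|^4$ for all $\theta,\theta'$. Moreover, $\mathbb E|w(\theta^*)|^4\le K$ and $\Sigma\succeq K^{-1}I$.

Let $\mathcal C$ be the class of instances of (1) satisfying both assumptions. It allows additive $N(0,2I)$ noise. Relative to Zhang et al. (2024), we add nondegeneracy of $\Sigma$ and drop directional differentiability.

### 2.2. Diffusion Approximation and Meromorphic Continuation

For $\epsilon>0$, let $\pi_\epsilon$ be the invariant law of
$$dX_t=(\mathcal T(X_t)-X_t)\,dt+\sqrt\epsilon\,\Sigma^{1/2}dB_t,\tag{2}$$
and set $m(\epsilon)=\int x\,d\pi_\epsilon-\theta^*$.

**Proposition 1 (Uniform Diffusion Approximation).** *There is $\bar\alpha\in(0,1]$ such that, for every instance in $\mathcal C$ and $\alpha\le\bar\alpha$, the recursion (1) has a unique stationary law. Its mean satisfies $|\mu(\alpha)-\theta^*-m(\alpha)|\le C\alpha^{3/4}$.*

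**Proposition 2 (Meromorphic Continuation).** *There are $\phi_0\in(0,\pi/2)$ and $\nu\in(0,1/8]$, depending only on the class, with the following property. Put*
$$\chi(z)=(1+z)+(1+z)^{1-\nu},\qquad\psi=\chi\circ\chi.$$
*Then for every instance in $\mathcal C$:*

1. *The function $m$ extends meromorphically to $\mathbb H$. It has no pole in the sector $|\arg\epsilon|\le\phi_0$, and $|m(\epsilon)|\le C|\epsilon|^{1/2}$ there.*
2. *For each coordinate $i$ and each $r>0$, there are $N,Z\in H^2$ with $\|N\|+\|Z\|\le C$, $Z(1)=1$ and $N(z)=r^{-1/2}m_i(r\psi(z))\,Z(z)$.*

### 2.3. Optimal Extrapolation

Let $0<\alpha_1<\dots<\alpha_k\le\bar\alpha$. The minimax error is
$$\mathcal R(\alpha_1,\dots,\alpha_k)=\inf_\Phi\,\sup_{\mathcal C}\big|\Phi(\mu(\alpha_1),\dots,\mu(\alpha_k))-\theta^*\big|,$$
where $\Phi$ ranges over all maps $(\mathbb R^d)^k\to\mathbb R^d$.

**Theorem 1 (Lower Bound).** *If $d\ge2$, then $\mathcal R(\alpha_1,\dots,\alpha_k)\ge c\sqrt{\alpha_{\rm eff}}$ for all $k$ and all stepsizes.*

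We now define a rule that attains this bound. It takes estimates $y_j$ of $\mu(\alpha_j)$ and uses a tuning constant $\Lambda\ge1$. Set $r=\Lambda\alpha_{\rm eff}$. If $\alpha_1\le r\psi(1)$, the rule returns $\hat\theta=y_1$.

Otherwise, define $z_j>1$ by $\psi(z_j)=\alpha_j/r$. For a coordinate $i$ and $t\in\mathbb R$, put $u_j=(y_{j,i}-t)/\sqrt r$ and
$$J_i(t)=\min\big\{\|N\|^2+\|Z\|^2:\ N,Z\in H^2,\ Z(1)=1,\ N(z_j)=u_jZ(z_j)\ \ \forall j\big\}.\tag{3}$$
The rule returns any $\hat\theta_i$ with $J_i(\hat\theta_i)\le2\inf_tJ_i(t)$. Orthogonal projection in $H^2\times H^2$ gives
$$J_i(t)=\big(\tfrac12-p^\top\mathsf G^{-1}p\big)^{-1},\qquad p_j=\frac{u_j}{1+z_j},\qquad\mathsf G_{jl}=\frac{1+u_ju_l}{z_j+z_l}.$$
Each coordinate is therefore found by minimizing an explicit rational function of one variable.

**Theorem 2 (Optimal Rule).** *There is $\Lambda$, depending only on the class, such that $|\hat\theta-\theta^*|\le C\sqrt{\alpha_{\rm eff}}$ for every instance in $\mathcal C$, provided that*
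$$\sum_{j=1}^k\kappa_j\big(\alpha_j^{3/4}+|y_j-\mu(\alpha_j)|\big)\le\sqrt{\alpha_{\rm eff}},\qquad\kappa_j:=\prod_{l\ne j}\frac{\alpha_l+\alpha_j}{|\alpha_l-\alpha_j|}.\tag{4}$$

For exact means and $\alpha_j=a_j\alpha$ with fixed distinct ratios $a_j$, condition (4) holds for all small $\alpha$. In that regime $\mathcal R\asymp\sqrt{\alpha_{\rm eff}}$ for $d\ge2$, with constants independent of $k$ and of the $a_j$.

### 2.4. The Best Richardson-Romberg Scheme

An RR scheme consists of ratios $a_1,\dots,a_k\ge1$ and real weights with $\sum_j\lambda_j=1$. For a class $\mathcal C'$, define
$$\mathcal L_k(\mathcal C')=\inf_{a,\lambda}\ \limsup_{\alpha\to0}\ \frac1{\sqrt\alpha}\sup_{\mathcal C'}\Big|\sum_{j=1}^k\lambda_j\mu(a_j\alpha)-\theta^*\Big|.$$
No upper bound is imposed on the weights or the ratios. For the rule of Theorem 2 with distinct $a_j\in[1,2]$, the corresponding limit is at most $Ck^{-1/2}$.

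Let $\mathcal U$ be the set of $C^{1,1}$ functions $U$ on $\mathbb R^d$ with $U(0)=0$, $\nabla U(0)=0$ and $(1-\gamma)I\preceq\nabla^2U\preceq(1+\gamma)I$ almost everywhere. The SGD class $\mathcal G$ consists of the instances in $\mathcal C$, for the Euclidean norm, with $\Sigma=2I$ and $\mathcal T(\theta)=\theta-\nabla U(\theta-\theta^*)$ for some $U\in\mathcal U$. Define
$$Z_U(\beta)=\int_{\mathbb R^d}e^{-\beta U(x)}dx,\qquad\phi^*=\inf\{|\arg\beta|:\ \beta\in\mathbb H,\ U\in\mathcal U,\ Z_U(\beta)=0\},$$
with $\phi^*=\pi/2$ if there are no such zeros.

**Theorem 3 (Exponent of Linear Extrapolation).**

1. *$\mathcal L_k(\mathcal C)\le Ck^{-\phi_0/\pi}$.*
2. *$\mathcal L_k(\mathcal G)=k^{-\phi^*/\pi+o(1)}$ as $k\to\infty$.*
3. *If $d=1$, then $\phi^*=\pi/2$. For every $d$, we have $\arctan\sqrt{2/d}\le\phi^*\le C_\gamma/\sqrt d$, where $C_\gamma$ depends only on $\gamma$.*

By Part 1, well-chosen linear weights do give a uniform gain. By Parts 2 and 3, reducing the worst-case bias of SGD by a large factor $M$ takes $M^{\Theta(\sqrt d)}$ stepsizes with a linear rule, whereas $\mathcal O(M^2)$ suffice with a nonlinear one. This comparison is for fixed $d$, since the constant in Theorem 2 depends on $d$.

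## 3. Application in Q-learning

For a finite discounted MDP, synchronous Q-learning is the recursion
$$q_{t+1}(s,a)=q_t(s,a)+\alpha\big(r_t(s,a)+\gamma\max_{a'}q_t(s_t'(s,a),a')-q_t(s,a)\big),$$
where the rewards $r_t$ and next states $s'_t$ are sampled independently. Fix the numbers of states and actions, an upper bound on the fourth moments of the rewards, and a positive lower bound on their covariance matrix. These instances lie in one class $\mathcal C$ for the $\ell_\infty$ norm. Theorem 2 and Theorem 3(1) therefore apply, with constants free of the action gaps.

For a fixed MDP with Gaussian rewards and a unique optimal policy, the bias is $\mathcal O(\alpha^n)$ for every $n$ (Zhang et al. 2024, Theorem 5). These MDPs nevertheless realize our lower bound. Call an MDP *simple* if it has two actions, a unique optimal policy, and independent Gaussian rewards of variance one.

**Theorem 4 (Lower Bound for Q-learning).** *Let $\alpha_1,\dots,\alpha_k\in(0,1]$. With an absolute constant $c>0$:*

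1. *There are two simple MDPs on the same set of at most $2k+4$ states whose stationary means coincide at every $\alpha_j$, and whose optimal Q-functions differ by at least $c\gamma\sqrt{\alpha_{\rm eff}}$ in $\ell_\infty$.*
2. *For any weights with $\sum_j\lambda_j=1$, some simple MDP with three states has $\|\sum_j\lambda_j\mu(\alpha_j)-q^*\|_\infty\ge c\gamma\sqrt{\alpha_{\rm eff}}$.*

In particular, the schemes of Zhang et al. (2024) and Zhang and Xie (2026) keep a worst-case bias of order $\sqrt\alpha$, and no other choice of weights avoids this.

## 4. Iterate Averaging and Inexact Means

In practice $\mu(\alpha_j)$ is replaced by a tail average. Runs of length polynomial in $1/\alpha$ give an accuracy polynomial in $\alpha$. Let $\mathcal R_{k,\delta}(\alpha)$ be the minimax error when one may choose any $k$ stepsizes in $[\alpha,\bar\alpha]$, and each mean is observed with an arbitrary error of norm at most $\delta\sqrt\alpha$.

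**Corollary 1 (Inexact Means).** *Let $d\ge2$, $A\ge1$, $\alpha\le\bar\alpha/2$ and $\alpha^A\le\delta\le1/2$. With constants depending only on the class and $A$,*
$$\mathcal R_{k,\delta}(\alpha)\asymp\sqrt{\frac{\alpha}{\min\{k,\log(1/\delta)\}}}.$$

Thus the best uniform accuracy available from polynomially accurate means is of order $\sqrt{\alpha/\log(1/\alpha)}$.

## 5. Proof Outline

**Proposition 2.** For complex $\epsilon$ there is no maximum principle. We conjugate the generator by $e^{-\eta V}$, where $V$ is a Moreau envelope of the squared contraction norm. Contractivity makes the resulting form coercive outside finitely many Hermite modes. Cramer's rule then expresses $m$ as a ratio of determinants. Dilation invariance turns this local information into a global bound on the poles and the growth of $m$.

**Theorems 1, 2 and 4.** The lower bounds use a Lipschitz function whose Gaussian averages vanish at $k$ prescribed variances. The upper bound follows Step 3 of Section 1.2.

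**Theorem 3.** To a scheme we attach the exponential sum $P(\tau)=\sum_j\lambda_ja_j^{1/2-i\tau}$, which satisfies $P(-i/2)=1$. Suppose the scheme has error $\mathcal E$ and some $m$ has a pole at angle $\phi$. Testing on all dilations of that instance bounds $|P(\tau)|$ by roughly $\mathcal Ee^{\phi|\tau|}$. Since $P$ has only $k$ terms, it grows at most polynomially beyond $|\tau|=k$. The Poisson integral of $\log|P|$ then gives $\mathcal E\ge k^{-\phi/\pi-o(1)}$.

## 6. Conclusion

Uniformly over contractions, $k$ stationary means carry as much information about $\theta^*$ as one run at the stepsize $\alpha_{\rm eff}$. Extracting it requires a nonlinear rule in general. Several questions remain open.

- Proposition 2 uses ellipticity. We do not know whether Theorem 2 holds for singular $\Sigma$, and we have not treated Markovian data.
- We determine the linear exponent only for SGD with isotropic noise. Its value for Q-learning is unknown.
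- We have not tracked the dependence of $C$ on $d$. We also make no claim about the numerical performance of the rule (3), for which (4) demands an accuracy exponential in $k$.

---

# E-Companion

## EC.1. Additional Related Work

**Extrapolation.** The closest results are those of Zhang et al. (2024) and Zhang and Xie (2026) discussed above. Sheshukova et al. (2024) give finite-time bounds for RR extrapolation of smooth SGD, and Bach (2021) studies RR extrapolation in optimization. Rational extrapolation goes back to Bulirsch and Stoer (1964). Oates et al. (2024) construct linear extrapolation rules from reproducing kernels. Hirano and Porter (2012) and Jiao and Han (2020) study the limits of bias correction for nonsmooth statistical functionals.

**Optimal recovery.** Indistinguishable pairs and Blaschke products are standard tools of optimal recovery (Micchelli and Rivlin 1977). In that theory, linear rules are optimal for a linear functional on a convex symmetric class. The separation in Theorem 3 is possible because the set of bias curves is not convex. The quantity $\sum_j1/\alpha_j$ is the analogue of the sum of exponents in the inequality of Newman (1976).

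**Other ingredients.** Zeros of $Z_U$ are known as Fisher zeros (Fisher 1965), and extrapolation within zero-free regions is the basis of the method of Barvinok (2016). The Moreau envelope Lyapunov function is due to Chen et al. (2020). Proposition 1 is a routine generator comparison in the style of Mattingly et al. (2010) and Braverman and Dai (2017). Its rate matches that of Zhang et al. (2024, Proposition 2), and we prove it because we need uniform constants.

## EC.2. Technical Lemmas

In EC.2–EC.4 we make an affine change of coordinates so that $\theta^*=0$ and $\Sigma=2I$. Its linear part and the inverse of that part are bounded by class constants. An original coordinate becomes a linear function $x\mapsto v\cdot x$ with $|v|\le C$. Write $b(x)=\mathcal T(x)-x$.

The dilation $\mathcal T_r(x)=r^{-1/2}\mathcal T(\sqrt r\,x)$ is again a $\gamma$-contraction. Rescaling (2) gives
$$m_{\mathcal T}(r\epsilon)=\sqrt r\,m_{\mathcal T_r}(\epsilon).\tag{5}$$

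For a small smoothing parameter, the Moreau envelope $V$ of $\frac12\|\cdot\|_c^2$ has a Lipschitz gradient and equals $\frac12\|\cdot\|_m^2$ for a norm in which $\mathcal T$ is a $\sqrt\gamma$-contraction (Chen et al. 2020; Zhang et al. 2024, Section 5). Hence
$$c|x|^2\le V(x)\le C|x|^2,\qquad|\nabla V(x)|\le C|x|,\qquad b(x)\cdot\nabla V(x)\le-c|x|^2.\tag{6}$$

**Lemma 1 (Poisson Equation).** *The diffusion (2) has a unique invariant law, and $\int|x|^2d\pi_\epsilon\le C\epsilon$. For each Lipschitz $\varphi$ there is $u$ with $u(0)=0$ and $\operatorname{Lip}(u)\le C\operatorname{Lip}(\varphi)$ such that, in distributions,*
$$-\epsilon\Delta u-b\cdot\nabla u=\varphi-\pi_\epsilon(\varphi).$$

*Proof.* We have $X_t=e^{-t}X_0+\int_0^te^{s-t}\mathcal T(X_s)ds+O_t$, where $O$ is an Ornstein–Uhlenbeck process with $\mathbb E|O_t|^2\le d\epsilon$. If $X_0=0$, contractivity gives $\sup_t\mathbb E|X_t|^2\le C\epsilon$. By Grönwall's inequality, two solutions with the same noise satisfy $\|X_t-X_t'\|_c\le e^{-(1-\gamma)t}\|X_0-X_0'\|_c$. The first claim follows, and the semigroup satisfies $\operatorname{Lip}(P_t\varphi)\le Ce^{-(1-\gamma)t}\operatorname{Lip}(\varphi)$.

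Put $u_t=\int_0^t(P_s\varphi-P_s\varphi(0))ds$. The identity $(\epsilon\Delta+b\cdot\nabla)u_t=P_t\varphi-\varphi$ is the backward equation when $\mathcal T$ and $\varphi$ are smooth with bounded derivatives. Mollification preserves the contraction and Lipschitz constants, so the identity holds in distributions in general. Let $t\to\infty$. ∎

**Lemma 2 (Vanishing Gaussian Averages).** *For any $v_1,\dots,v_k>0$ there is an even $f\in C^2(\mathbb R)$ with $f'(\pm\infty)=0$ and*
$$\int|f''|\le1,\qquad\mathbb Ef(\sqrt{v_j}\,G)=0\ \ \forall j,\qquad f(0)\ge c\Big(\sum_j1/v_j\Big)^{-1/2},$$
*where $c$ is absolute. In particular, $f$ is 1-Lipschitz.*

*Proof.* By scaling, assume $\sum_j1/v_j=1$, so that $v_j\ge1$. Let
$$F(v)=(1+v)^{-3}\prod_j\frac{v_j-v}{v_j+v}.$$
For $\operatorname{Re}v\ge-1/2$, the $j$th factor has modulus at most $1+2/v_j$. Thus $|F(v)|\le e^2|1+v|^{-3}$. Laplace inversion along $\operatorname{Re}v=-1/2$ gives $F(v)=\int_0^\infty e^{-vs}h(s)ds$ for $v\ge0$, with $h$ real and $|h(s)|+|h'(s)|\le Ce^{-s/2}$.

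Set $f_0(x)=\int_0^\infty\cos(x\xi)\,\xi\,h(\xi^2/2)\,d\xi$. Then $\mathbb Ef_0(\sqrt v\,G)=F(v)$ and $f_0(0)=1$. The Riemann–Lebesgue lemma gives $f_0'(\pm\infty)=0$. Moreover, $f_0''$ is the Fourier transform of $-\frac12|\xi|^3h(\xi^2/2)$, which is bounded in $L^2$ together with its derivative. By Plancherel and Cauchy–Schwarz, $\int|f_0''|\le C$. Take $f=f_0/C$. ∎

## EC.3. Proof of Proposition 1

For two copies of (1) driven by the same data, one step multiplies the expectation of $V(\theta_t-\theta_t')$ by at most $1-c\alpha+C\alpha^2$. As in Zhang et al. (2024, Theorem 1), this gives a unique stationary law for $\alpha\le\bar\alpha$, with $\bar\alpha$ uniform over $\mathcal C$.

Consider $Y_t=\theta_t/\sqrt\alpha$, and let $b$ now denote the drift of $\mathcal T_\alpha$. Given $Y_t=y$, the increment is $D=D_0+D_1$, where
$$D_0=\sqrt\alpha\,w(0),\qquad(\mathbb E|D_1|^4)^{1/4}\le C\alpha|y|,\qquad\mathbb ED=\alpha b(y).$$
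Consequently $|\mathbb EDD^\top-2\alpha I|\le C(\alpha^{3/2}|y|+\alpha^2|y|^2)$. By (6), for small $\alpha$,
$$\mathbb EV^2(y+D)\le V^2(y)-c\alpha|y|^4+C\,\mathbb E\big[(|y|^2+|D|^2)|D|^2\big]\le(1-c'\alpha)V^2(y)+C\alpha.$$
So the stationary variable $Y$ has $\mathbb E|Y|^4\le C$.

Take $u$ from Lemma 1 with $\epsilon=1$ and $\varphi(y)=y_i$. On the ball of radius 3 about $y$, we have $|u-u(y)|\le C$ and $|\Delta u|\le C(1+|y|)$. Interior $W^{2,p}$ estimates bound the $C^{1/2}$ norm of $\nabla u$ by $C(1+|y|)$ on the ball of radius 2. The equation and the Schauder estimates then bound the $C^{1/2}$ norm of $\nabla^2u$ by $C(1+|y|)^2$ on the ball of radius 1.

Since $u$ is also globally Lipschitz, the second-order Taylor remainder of $u(y+D)$ is at most
$$C(1+|y|)^2\min(|D|^2,|D|^{5/2})\le C(1+|y|)^2\big(|D_0|^{5/2}+|D_1|^2\big).$$
Stationarity now gives $0=\alpha\,\mathbb E[(\Delta u+b\cdot\nabla u)(Y)]+\mathcal O(\alpha^{5/4})$. Thus $|\mathbb EY-m_{\mathcal T_\alpha}(1)|\le C\alpha^{1/4}$. Multiply by $\sqrt\alpha$ and use (5). ∎

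## EC.4. Proof of Proposition 2

In this section $m(\epsilon)$ denotes the scalar $\int v\cdot x\,d\pi_\epsilon$, with $|v|\le C$.

### EC.4.1. A Local Quotient Representation

**Lemma 3.** *There is a class constant $p\ge1$ with the following property. For each $\delta\in(0,1/4]$ there are holomorphic functions $N_\delta,Z_\delta$ on $Q_\delta=\{\operatorname{Re}\epsilon>\delta,\ |\epsilon|<1/\delta\}$, bounded by $\exp(\delta^{-p})$, such that $Z_\delta(1)=1$ and $N_\delta=mZ_\delta$ on $Q_\delta\cap\mathbb R$.*

*Proof.* We write "poly" for any bound $\delta^{-p}$ with $p$ a class constant. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to complex $L^2(\mathbb R^d)$. Let $\mathcal H$ be the Hilbert space with norm $\|f\|_{\mathcal H}^2=\|\nabla f\|^2+\|xf\|^2$. It is the form domain of $-\Delta+|x|^2$, and $\|f\|\le\|f\|_{\mathcal H}$.

*Coercivity.* Let $\eta=c_1\delta^3$ and $\rho=e^{-\eta V}$. The operator $f\mapsto-\rho\,(\epsilon\Delta+b\cdot\nabla)(f/\rho)$ has the form
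$$a_\epsilon(f,g)=\int(\nabla f+\eta f\nabla V)\cdot\big[\epsilon(\nabla\bar g-\eta\bar g\nabla V)-b\bar g\big]dx.$$
This form is bounded on $\mathcal H$ and affine in $\epsilon$. We have $-\operatorname{Re}\int\bar f\,b\cdot\nabla f=\frac12\int|f|^2\operatorname{div}b$, and $|\operatorname{div}b|\le C$. Together with (6), this gives for $\epsilon\in Q_\delta$
$$\operatorname{Re}a_\epsilon(f,f)\ge\delta\|\nabla f\|^2-\frac{C\eta}\delta\|\nabla f\|\|xf\|+\Big(c\eta-\frac{C\eta^2}\delta\Big)\|xf\|^2-C_1\|f\|^2.$$
The mixed term is at most $\frac\delta2\|\nabla f\|^2+Cc_1\eta\|xf\|^2$ in absolute value. For a small class constant $c_1$, we obtain $\eta V\le|x|^2/4$ and
$$\operatorname{Re}a_\epsilon(f,f)\ge2\sigma\|f\|_{\mathcal H}^2-C_1\|f\|^2,\qquad\sigma=c\delta^3.$$

Let $e_1,\dots,e_{n-1}$ be the normalized Hermite functions whose eigenvalues for $-\Delta+|x|^2$ are at most $C_1/\sigma$. Let $\Pi$ be the projection onto their span. Then $n\le$ poly and $C_1\|f-\Pi f\|^2\le\sigma\|f\|^2_{\mathcal H}$. Hence $a_\epsilon(f,g)+C_1\langle\Pi f,g\rangle$ is coercive with constant $\sigma$. By Lax–Milgram, each $e\in L^2$ determines a unique $f=\mathsf R_\epsilon e\in\mathcal H$ with
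$$a_\epsilon(f,g)+C_1\langle\Pi f,g\rangle=\langle e,g\rangle\qquad\forall g\in\mathcal H.$$
The operator $\mathsf R_\epsilon$ is holomorphic in $\epsilon$ and has norm at most $1/\sigma$.

*Reduction to a matrix.* Put $e_n=\rho$. Define functionals $\ell_j(f)=C_1\langle f,e_j\rangle$ for $j<n$ and $\ell_n(f)=-\langle f,\rho\rangle/\|\rho\|^2$, and write $\ell=(\ell_j)_{j\le n}$. Let
$$M(\epsilon)=I-\big(\ell_j(\mathsf R_\epsilon e_l)\big)_{j,l\le n}.$$
The quantities $\|\rho\|^{\pm1}$ and $\|x\rho\|$ are at most poly, and so are the entries of $M$. All minors of $M$ are therefore at most $\exp(\text{poly})$.

Let $\epsilon\in Q_\delta$ be real, let $\varphi$ be Lipschitz, and take $u$ from Lemma 1. Define $f_\varphi=\rho\,(u+\text{const})\in\mathcal H$, choosing the constant so that $\ell_n(f_\varphi)=-\pi_\epsilon(\varphi)$. The Poisson equation says
$$a_\epsilon(f_\varphi,g)=\langle\rho\varphi+\ell_n(f_\varphi)e_n,\,g\rangle$$
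for compactly supported $g\in\mathcal H$, and hence for all $g\in\mathcal H$. Therefore $f_\varphi=\mathsf R_\epsilon\big(\rho\varphi+\sum_l\ell_l(f_\varphi)e_l\big)$. Applying $\ell$ yields
$$M(\epsilon)\,\ell(f_\varphi)=\ell\big(\mathsf R_\epsilon(\rho\varphi)\big).\tag{7}$$

*The determinant at $\epsilon=1$.* Use (7) with $\varphi_l=e_l/\rho$. The matrix $F=(\ell_j(f_{\varphi_l}))_{j,l}$ satisfies $M(1)F=I-M(1)$. Thus $M(1)^{-1}=I+F$.

We have $\varphi_n=1$. For $l<n$, the function $\varphi_l$ is $e^{\eta V-|x|^2/2}$ times a polynomial of degree $q\le$ poly. By the Hermite recurrence, the coefficients of this polynomial have absolute sum at most $3^q$. Since $\eta V\le|x|^2/4$, we get $|\varphi_l(0)|+\operatorname{Lip}(\varphi_l)\le\exp(\text{poly})$. Lemma 1 then bounds the entries of $F$ by $\exp(\text{poly})$. So $|\det M(1)|\ge\exp(-\text{poly})$.

Finally, use (7) with $\varphi(x)=v\cdot x$, for which $\ell_n(f_\varphi)=-m(\epsilon)$. By Cramer's rule, the lemma holds with
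$$Z_\delta=\frac{\det M(\epsilon)}{\det M(1)},\qquad N_\delta=-\frac{\big[\operatorname{adj}M(\epsilon)\,\ell(\mathsf R_\epsilon(\rho\varphi))\big]_n}{\det M(1)}.\qquad∎$$

The quotients $N_\delta/Z_\delta$ agree on real intervals, so they define one meromorphic extension of $m$ to $\mathbb H$. Identity (5) persists. For $\delta=1/4$, Cauchy's estimate gives $|Z_\delta|\ge1/2$, and thus $|m|\le C$, on a fixed disc about 1. Together with (5), this proves Part 1.

### EC.4.2. From Local to Global Bounds

For $s\in(0,1]$, let $\Omega_s=\{1\le|\epsilon|\le4,\ \cos\arg\epsilon\ge s\}$ and $\delta=s/50$. In the variable $\zeta=(\epsilon-1)/(\epsilon+1)$,
$$\Omega_s\subset\{|\zeta|\le1-4\delta\}\subset\{|\zeta|<1-2\delta\}\subset Q_\delta.$$
Since $Z_\delta=1$ at $\zeta=0$, Jensen's formula allows at most $\delta^{-p-1}$ zeros in the smaller disc. By subharmonicity, the area integral of $\log^-|Z_\delta|$ over the larger disc is at most that of $\log^+|Z_\delta|$, hence at most $\pi\delta^{-p}$. Also $|d\epsilon/d\zeta|\le C$ on $\Omega_s$. Using (5) and counting multiplicities, we get for all $r>0$
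$$\#\{\text{poles of }m\text{ in }r\Omega_s\}+\frac1{r^2}\int_{r\Omega_s}\log^+\frac{|m|}{\sqrt r}\,dA\le Cs^{-p-1}.\tag{8}$$

Set $\nu=1/(4p+4)$. For $z\in\mathbb H$,
$$|1+z|\le|\chi(z)|\le2|1+z|,\qquad\operatorname{Re}\chi(z)\ge c|1+z|^{1-\nu},\qquad\operatorname{Re}\chi'(z)>1.\tag{9}$$
In particular, $\chi$ maps $\mathbb H$ injectively into itself. For $r\ge1$, it maps $\mathbb H\cap\{r\le|1+z|\le2r\}$ into $r\Omega_s$ with $s=cr^{-\nu}$.

Let $g=m\circ\chi$ and $D_r=\mathbb H\cap\{|1+z|\le r\}$. Summing (8) over dyadic scales gives
$$\#\{\text{poles of }g\text{ in }D_r\}\le Cr^{1/4},\qquad\int_{D_r}\log^+|g|\,dA\le Cr^{9/4}.\tag{10}$$
The poles $\omega$ of $g$ thus satisfy $\sum_\omega|1+\omega|^{-1}\le C$, so they have a Blaschke product $B$ on $\mathbb H$.

At $z_0=\chi(1)$, the factor for $\omega$ has squared modulus $1-4z_0\operatorname{Re}\omega/|z_0+\omega|^2$. These deficits have a bounded sum. By Part 1, the poles stay a fixed distance away from $z_0$, so each factor is also bounded below. Hence $|B(z_0)|\ge c$.

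Fix $z\in\mathbb H$ and let $r=|1+z|$. By (9), $D_{4r}$ contains the disc of radius $cr^{1-\nu}$ about $\chi(z)$. The function $Bg$ is holomorphic and $|B|\le1$. The sub-mean inequality, (10) and $\nu\le1/8$ give
$$\log|(Bg)(\chi(z))|\le Cr^{2\nu-2}r^{9/4}\le C|1+z|^{1/2}.$$

Define $Z(z)=c_Z\,B(\chi(z))\,e^{-C'\sqrt{1+z}}/(1+z)$, with $C'$ large and $c_Z$ chosen so that $Z(1)=1$. Then $|c_Z|\le C$. Both $Z$ and $N=(m\circ\psi)Z$ are holomorphic and bounded by $C/|1+z|$. This is Part 2 for $r=1$. The general case follows from (5). ∎

## EC.5. Proofs of Theorems 1 and 2

### EC.5.1. Theorem 1

Choose $c_0\in(0,1]$ so that
$$\mathcal T_\pm(\theta)=\big(0,\ \pm c_0f(\theta_1),\ 0,\dots,0\big)\tag{11}$$
satisfies Assumption 1 for every 1-Lipschitz $f$. Use additive $N(0,2I)$ noise. The first coordinate of (1) is a Gaussian autoregression with stationary variance $v(\alpha)=2\alpha/(2-\alpha)\ge\alpha$.

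At stationarity $\mu(\alpha)=\mathbb E\mathcal T_\pm(\theta^{(\alpha)})$. Only its second coordinate can be nonzero, and it equals $\pm c_0\mathbb Ef(\sqrt{v(\alpha)}\,G)$. The second coordinate of $\theta^*$ is $\pm c_0f(0)$.

Take $f$ from Lemma 2 with $v_j=v(\alpha_j)$. Both instances have $\mu(\alpha_j)=0$ for every $j$. Any rule therefore errs by at least $c_0f(0)\ge c\sqrt{\alpha_{\rm eff}}$ on one of them. ∎

### EC.5.2. Theorem 2

By (4) and Proposition 1,
$$\sum_j\kappa_j|y_j-\theta^*-m(\alpha_j)|\le C\sqrt{\alpha_{\rm eff}}.\tag{12}$$
If $\alpha_1\le r\psi(1)$, the claim follows from $\kappa_1\ge1$ and $|m(\alpha_1)|\le C\sqrt{\alpha_1}$. Otherwise fix a coordinate $i$.

*The true value has bounded cost.* Take $N,Z$ from Proposition 2. Put
$$\varepsilon_j=\frac{y_{j,i}-\theta_i^*-m_i(\alpha_j)}{\sqrt r},\qquad B_j(z)=\prod_{l\ne j}\frac{z-z_l}{z+z_l}.$$
The Schwarz–Pick lemma for $\psi:\mathbb H\to\mathbb H$ gives $|B_j(z_j)|\ge1/\kappa_j$. The function
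$$E(z)=\sum_j\varepsilon_jZ(z_j)\,\frac{2z_j}{z+z_j}\,\frac{B_j(z)}{B_j(z_j)}$$
satisfies $E(z_j)=\varepsilon_jZ(z_j)$. We have $\|2z_j/(\cdot+z_j)\|=\sqrt{2z_j}$ and $|Z(z_j)|\le\|Z\|/\sqrt{2z_j}$. So (12) gives $\|E\|\le\|Z\|\sum_j\kappa_j|\varepsilon_j|\le C$.

The pair $(N+E,Z)$ is feasible in (3) for $t=\theta_i^*$. Hence $J_i(\theta_i^*)$ and $J_i(\hat\theta_i)$ are at most a class constant $C_2$, which does not depend on $\Lambda$.

*Two values of bounded cost are close.* Let $(N_1,Z_1)$ and $(N_2,Z_2)$ attain (3) at $\hat\theta_i$ and $\theta_i^*$, respectively. Put $\tau=(\hat\theta_i-\theta_i^*)/\sqrt r$ and
$$h=\tau Z_1Z_2+N_1Z_2-N_2Z_1.$$
Then $h$ lies in the Hardy space $H^1$, vanishes at every $z_j$, and satisfies $\frac1{2\pi}\int|h(iy)|dy\le C_2(|\tau|+2)$.

Since $z_j\le\psi(z_j)=\alpha_j/r$, we have $\sum_j1/z_j\ge\Lambda$. Divide $h$ by the Blaschke product of the $z_j$ and apply Cauchy's formula. This gives
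$$|h(1)|\le C_2(|\tau|+2)\prod_j\frac{z_j-1}{z_j+1}\le C_2e^{-2\Lambda}(|\tau|+2).$$
On the other hand, $|h(1)|=|\tau+N_1(1)-N_2(1)|\ge|\tau|-2\sqrt{C_2}$. Choose $\Lambda$ with $C_2e^{-2\Lambda}\le1/2$. Then $|\tau|\le2+4\sqrt{C_2}$, which proves the theorem. ∎

## EC.6. Proof of Theorem 3

In both $\mathcal C$ and $\mathcal G$, the set of pairs $(\mathcal T,\Sigma)$ is invariant under dilation. By Proposition 1 and (5), the limit defining $\mathcal L_k$ for a given scheme equals
$$\mathcal E=\sup\Big|\sum_j\lambda_jm(a_j)\Big|,$$
with the supremum over the class. In $\mathcal G$, the invariant law is the Gibbs measure, so
$$m(\epsilon)=m_U(\epsilon):=\frac{1}{Z_U(1/\epsilon)}\int xe^{-U(x)/\epsilon}dx.$$

### EC.6.1. Upper Bounds

**Lemma 4.** *For $\phi\in(0,\pi/2)$ and $k\ge1$ there is a scheme with $a_j\in[1,2]$ and the following property. If $m$ is holomorphic near $\{\epsilon\ne0:|\arg\epsilon|\le\phi\}$ and $|m(\epsilon)|\le|\epsilon|^{1/2}$ on that set, then $|\sum_j\lambda_jm(a_j)|\le Ck^{-\phi/\pi}$.*

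*Proof.* Choose distinct $\zeta_j\in[1/2,1]$. Put $a_j=\zeta_j^{-2\phi/\pi}$, $S=2\sum_j\zeta_j\ge k$ and
$$B(\zeta)=\prod_j\frac{\zeta-\zeta_j}{\zeta+\zeta_j},\qquad Q(\zeta)=\frac{S\,B(-\zeta)}{(\zeta+S)^2}.$$
Let $q_j\in\mathbb R$ be the residue of $Q$ at $\zeta_j$. The only other pole is $-S$, and all residues sum to zero. Hence
$$\sum_jq_j=SB'(S)=B(S)\sum_j\frac{2S\zeta_j}{S^2-\zeta_j^2}\ge B(S)\ge\frac13.$$
Set $\lambda_j=q_j/\sum_lq_l$. Apply the residue theorem to $Q(\zeta)m(\zeta^{-2\phi/\pi})$ on $\mathbb H$. The arcs at $0$ and $\infty$ contribute nothing, so
$$\Big|\sum_j\lambda_jm(a_j)\Big|\le\frac3{2\pi}\int\frac{S\,|y|^{-\phi/\pi}}{y^2+S^2}\,dy\le CS^{-\phi/\pi}.\qquad∎$$

Lemma 4 and Proposition 2 prove Part 1.

Now let $\phi<\phi^*$. The set $\mathcal U$ is compact under locally uniform convergence, and $Z_U(\beta)$ is jointly continuous. So $|Z_U(e^{i\omega})|$ is bounded below for $U\in\mathcal U$ and $|\omega|\le\phi$. By (5), $|m_U(\epsilon)|\le C_\phi|\epsilon|^{1/2}$ in that sector. Lemma 4 gives $\mathcal L_k(\mathcal G)\le C_\phi k^{-\phi/\pi}$.

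### EC.6.2. Two Families of Hard Objectives

**Lemma 5.** *There is $s_\gamma>0$ with the following property. For each even $s_\gamma$-Lipschitz $f:\mathbb R\to\mathbb R$, there is $U\in\mathcal U$ such that the first coordinate of $m_U(\epsilon)$ is $\mathbb Ef(\sqrt\epsilon\,G)-f(0)$.*

*Proof.* Assume $f(0)=0$. We may also assume $d=1$, by adding a standard quadratic in the other coordinates. Let $h(y)=\int_0^1f(ty)dt$. This function is even and satisfies $h+yh'=f$. Hence $|h'|\le s_\gamma/2$ and $|yh''|\le2s_\gamma$.

Define $U$ by $U(y+h(y))=y^2/2$. At the point $y+h(y)$,
$$U'=\frac y{1+h'},\qquad U''=\frac{1+h'-yh''}{(1+h')^3}.$$
So $U\in\mathcal U$ for small $s_\gamma$. Substitute $x=y+h(y)$ in the Gibbs integrals. The even part of $1+h'$ is $1$, and the even part of $(y+h)(1+h')$ is $f$. ∎

Lemmas 2 and 5 with $v_j=a_j$ give $\mathcal E\ge ck^{-1/2}$ for every scheme. This proves Part 2 when $\phi^*=\pi/2$. By EC.6.4, that case includes $d=1$. From now on assume $d\ge2$ and $\phi^*<\phi_1<\pi/2$.

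**Lemma 6.** *There is $U\in\mathcal U$, equal to $|x|^2/2$ outside a compact subset of $\mathbb R^d\setminus\{0\}$, such that the first coordinate of $m_U$ has a pole with $|\arg\epsilon|<\phi_1$.*

*Proof.* Start with $U_0=|x|^2/2+W\in\mathcal U$ whose partition function has a zero in the sector $|\arg\beta|<\phi_1$. Take $\vartheta\in C_c^\infty(\mathbb R;[0,1])$ with $\vartheta(0)=1$, and set
$$U_n=\tfrac12|x|^2+(1-n^{-1/2})\,\vartheta(n^{-1}\log|x|)\,W.$$
We have $|W|\le\gamma|x|^2/2$ and $|\nabla W|\le\gamma|x|$. So the operator norm of $\nabla^2U_n-I$ is at most $\gamma(1-n^{-1/2})+C/n$, which is less than $\gamma$ for large $n$. By dominated convergence and Hurwitz's theorem, we can fix such an $n$ for which $Z_{U_n}$ has a zero $\beta_0$ in the same sector.

Let $\Phi_s$ be the flow of the divergence-free field $(\partial_2\varphi,-\partial_1\varphi,0,\dots,0)$, where $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. For small $s$, the function $U_n\circ\Phi_s$ lies in $\mathcal U$. It has the same partition function as $U_n$, because $\Phi_s$ preserves volume. Moreover,
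$$\frac d{ds}\Big|_{s=0}\int x_1e^{-\beta_0U_n(\Phi_sx)}dx=\int\varphi\,\partial_2e^{-\beta_0U_n}dx,$$
which is nonzero for a suitable $\varphi$. For some small $s$, the numerator is therefore nonzero at $\beta_0$. ∎

### EC.6.3. The Lower Bound in Part 2

Constants may now depend on the objective from Lemma 6, but not on the scheme. Let $k\ge3$ and put
$$x_j=\log a_j\ge0,\qquad c_j=\lambda_j\sqrt{a_j},\qquad P(\tau)=\sum_jc_je^{-i\tau x_j}.$$
The function $P$ is bounded and holomorphic in the lower half-plane, and $P(-i/2)=1$. Therefore
$$0\le\int_{\mathbb R}\frac{\log|P(\tau)|}{2\pi(\tau^2+1/4)}\,d\tau,\tag{13}$$
where the kernel has total mass one. We bound $P$ in three ranges.

*Small frequencies.* Apply Lemma 5 to the real and imaginary parts of $s_\gamma|x|^{1-2i\tau}/|1-2i\tau|$. We have $\mathbb E|G|^{1-2i\tau}=2^{1/2-i\tau}\Gamma(1-i\tau)/\sqrt\pi$ and $|\Gamma(1-i\tau)|^2=\pi\tau/\sinh\pi\tau$. Hence
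$$|P(\tau)|\le C\mathcal Ee^{2|\tau|}.\tag{14}$$

*Large frequencies.* Turán's inequality (Nazarov 1993) states that a sum of $k$ exponentials with real frequencies satisfies $\sup_J|P|\le(C|J|/|I|)^{k-1}\sup_I|P|$ for intervals $I\subset J$, with $C$ absolute. With $I=[-k,k]$ and (14), it gives
$$|P(\tau)|\le\mathcal E\,C^k(1+|\tau|/k)^k.\tag{15}$$

*Intermediate frequencies.* Let $m$ be the first coordinate of $m_U$ from Lemma 6. The function $g(t)=e^{-t/2}m(e^t)$ is meromorphic in $|\operatorname{Im}t|<\pi/2$. On closed subsectors of $\mathbb H$, the form of $U$ gives
$$Z_U(\beta)=(2\pi/\beta)^{d/2}+\mathcal O(e^{-c|\beta|}),\qquad\int x_1e^{-\beta U}dx=\mathcal O(e^{-c|\beta|}).$$
So in each closed substrip, $g$ has finitely many poles and is $\mathcal O(e^{-|t|})$ at infinity. The poles are nonreal and come in conjugate pairs. Let $\phi<\phi_1$ be their least distance from the real axis.

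Let $\hat g(\tau)=\int g(t)e^{i\tau t}dt$. Shift the contour slightly above the height $\phi$. For $\operatorname{Re}\tau\ge0$ and $|\operatorname{Im}\tau|\le1/2$, this gives
$$e^{\phi\tau}\hat g(\tau)=\sum_lp_l(\tau)e^{i\tau t_l}+\mathcal O(e^{-c\operatorname{Re}\tau}).$$
The sum is finite and nonempty, the $t_l$ are distinct reals, and the $p_l$ are nonzero polynomials. Let $q$ be their largest degree.

Consider the holomorphic functions $\tau\mapsto n^{-q}e^{\phi(n+\tau)}\hat g(n+\tau)$ for integers $n\ge1$. They are uniformly bounded near $[0,1]$. Their subsequential limits are nontrivial combinations of the $e^{i\tau t_l}$, so neither these functions nor their limits vanish identically. Factoring out zeros along convergent subsequences shows that the integrals of their $\log^-$ moduli over $[0,1]$ are bounded. Since $|\hat g|$ is even on $\mathbb R$,
$$\sup_{n\in\mathbb Z}\int_n^{n+1}L(\tau)d\tau\le C,\qquad L(\tau):=\log^-\big|e^{\phi|\tau|}\hat g(\tau)\big|.\tag{16}$$

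Let $R(t)=\sum_jc_jg(t+x_j)$. By (5), $R(t)$ is the first coordinate of the error of the scheme on a dilation of $U$. Thus $|R|\le\mathcal E$. We claim that
$$\int|R|\le Ck^3\mathcal E.\tag{17}$$

Fix $t$ with $D:=\min_j|t+x_j|\ge2$. Let $\vartheta$ be the usual smooth step built from $e^{-1/x}$, equal to 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. It satisfies $\|\vartheta^{(n)}\|_\infty\le C^{n+1}(n!)^2$. Put $\varphi(x)=g(t+x)\,\vartheta(|t+x|-D)$. Fourier inversion and (15) give
$$|R(t)|=\Big|\sum_jc_j\varphi(x_j)\Big|\le\frac1{2\pi}\int|P||\hat\varphi|\le\mathcal E\,C^k\big(\|\varphi\|_{L^1}+\|\varphi^{(k+2)}\|_{L^1}\big).$$
Cauchy's estimate gives $|g^{(n)}(x)|\le C^{n+1}n!\,e^{-|x|}$ on $\mathbb R$. Hence $|R(t)|\le\mathcal Ee^{Ck^2-D}$. It follows that $|R(t)|\le\mathcal E\sum_j\min\{1,e^{Ck^2-|t+x_j|}\}$ for all $t$, which proves (17).

Since $\hat R=P\hat g$, we conclude that
$$\log|P(\tau)|\le\log\mathcal E+C+3\log k+\phi|\tau|+L(\tau).\tag{18}$$

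*Combining the ranges.* In (13), use (14) for $|\tau|\le\log k$, (18) and (16) for $\log k<|\tau|\le k$, and (15) for $|\tau|>k$. Apart from the common term $\log\mathcal E$, the three ranges contribute at most $C+C\log\log k$, $C+\frac\phi\pi\log k$ and $C$, respectively. Thus
$$\mathcal E\ge c\,k^{-\phi_1/\pi}(\log k)^{-C}.$$
Letting $\phi_1\downarrow\phi^*$ completes the proof of Part 2.

### EC.6.4. Part 3

*Dimension one.* We have $Z_U(\beta)=\int_0^\infty e^{-\beta u}n(u)du$, where $n(u)$ is the sum of $1/|U'|$ over the two points with $U=u$. By convexity, $n$ decreases to zero, so $n(u)=\varpi((u,\infty))$ for a positive measure $\varpi$. Then $\beta Z_U(\beta)=\int(1-e^{-\beta u})\varpi(du)$ has positive real part on $\mathbb H$.

*Lower bound on $\phi^*$.* If $X$ has a log-concave density $p$ on $\mathbb R^d$, then $\operatorname{Var}(\log p(X))\le d$. This is due to Nguyen and to Wang; see Fradelizi et al. (2016, Theorem 2.3). Take $p\propto e^{-\beta U}$ with $\beta>0$. For real $t$,
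$$\frac{|Z_U(\beta(1+it))|}{Z_U(\beta)}\ge\mathbb E\cos\big(t\beta(U(X)-\mathbb EU(X))\big)\ge1-\frac{t^2d}2.$$
This is positive for $|t|<\sqrt{2/d}$.

*Upper bound on $\phi^*$.* Fix a nonzero $h\in C_c^\infty(\mathbb R)$ with $|h''|\le\gamma$. For large $d$, the function $U_d(x)=|x|^2/2+h(|x|-\sqrt d)$ belongs to $\mathcal U$.

Let $X_d$ be the length of a standard Gaussian vector in $\mathbb R^d$, minus $\sqrt d$. These variables are uniformly sub-Gaussian and converge in law to $N(0,1/2)$. Hence, locally uniformly in $s\in\mathbb C$,
$$\frac{e^{s\sqrt d/2}}{(2\pi)^{d/2}}Z_{U_d}\Big(1+\frac s{\sqrt d}\Big)=\mathbb E\exp\Big(-sX_d-\frac{sX_d^2}{2\sqrt d}-\Big(1+\frac s{\sqrt d}\Big)h(X_d)\Big)\to\frac1{\sqrt\pi}\int e^{-sx-x^2-h(x)}dx.$$
The limit is entire of order at most two. If it had no zero, Hadamard's theorem would make it the exponential of a quadratic. Then $e^{-x^2-h(x)}$ would be a multiple of a Gaussian density, which forces $h=0$.

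So the limit has a zero $s_0$. By Hurwitz's theorem, $Z_{U_d}$ vanishes at a point $1+(s_0+o(1))/\sqrt d$. This gives $\phi^*\le C_\gamma/\sqrt d$ for large $d$, and hence for all $d$ after enlarging $C_\gamma$. ∎

## EC.7. Proof of Theorem 4

Consider MDPs with states $s_0,s_1,\dots,s_n,s_\infty$ and transitions that do not depend on the action. Let all $\Delta_l>0$.

| State | Mean rewards of actions 1, 2 | Next state |
|---|---|---|
| $s_0$ | $\varrho,\ \varrho-1$ | $s_l$ with probability $p_l$ |
| $s_l$, $1\le l\le n$ | $0,\ -\Delta_l$ | $s_\infty$ |
| $s_\infty$ | $0,\ -1$ | $s_\infty$ |

Action 1 is the unique optimal action everywhere, and $q^*(s_0,1)=\varrho$. At stationarity, let $A(\alpha)=\gamma\,\mathbb E\max_aq(s_\infty,a)$, which does not depend on $\varrho$, $p$ or $\Delta$.

The difference $q(s_l,2)-q(s_l,1)$ has law $N(-\Delta_l,v(\alpha))$, where $v(\alpha)=2\alpha/(2-\alpha)$. With $\Psi_v(\Delta)=\mathbb E(\sqrt v\,G-\Delta)_+$, we obtain
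$$\mathbb Eq(s_0,1)=\mathbb Eq(s_0,2)+1=\varrho+\gamma A(\alpha)+\gamma\sum_lp_l\Psi_{v(\alpha)}(\Delta_l).\tag{19}$$
The means at the other states do not depend on $\varrho$ or $p$.

Take $f$ from Lemma 2 with $v_j=v(\alpha_j)$. Since $f(x)=f(0)+\int_0^\infty f''(\Delta)(|x|-\Delta)_+d\Delta$, we have $\int_0^\infty2f''\Psi_{v_j}=-f(0)$ for every $j$. Also $\int_0^\infty f''=0$. So $2f''d\Delta=M(\varpi_+-\varpi_-)$ for probability measures $\varpi_\pm$ on $(0,\infty)$ and some $M\in(0,1/2]$. Therefore
$$\int\Psi_{v_j}\,d(\varpi_--\varpi_+)=H:=f(0)/M\ge c\sqrt{\alpha_{\rm eff}}\qquad\forall j.\tag{20}$$
By Carathéodory's theorem, each of $\varpi_\pm$ can be replaced by a probability measure with at most $k+1$ atoms and the same $k$ integrals.

For Part 1, let the $\Delta_l$ list the atoms of both measures. Take $(\varrho,p)=(\gamma H,\varpi_+)$ in one MDP and $(0,\varpi_-)$ in the other. By (19) and (20), all stationary means agree, while the values of $q^*(s_0,1)$ differ by $\gamma H$.

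For Part 2, take $n=1$ and $\varrho=0$. The error at $(s_0,1)$ is $\gamma\sum_j\lambda_j\big(A(\alpha_j)+\Psi_{v_j}(\Delta_1)\big)$. Its integral in $\Delta_1$ against $\varpi_--\varpi_+$ is $\gamma H$. So it has modulus at least $\gamma H/2$ at some atom. ∎

## EC.8. Proof of Corollary 1

*Lower bound.* Theorem 1 gives $c\sqrt{\alpha/k}$. Next use (11) with $f(x)=\cos(\xi x)/\xi$, where $\xi^2=2\log(1/\delta)/\alpha$. For every $\alpha'\in[\alpha,\bar\alpha]$, both instances satisfy
$$|\mu(\alpha')|\le e^{-\xi^2\alpha/2}/\xi\le\delta\sqrt\alpha.$$
Both are therefore consistent with observing zero at all stepsizes. Their fixed points are $2c_0/\xi$ apart, which gives the bound $c\sqrt{\alpha/\log(1/\delta)}$.

*Upper bound.* Let $n=\min\{k,\lfloor\log(1/\delta)/(24A)\rfloor\}$. If $n=0$, a single run at stepsize $\alpha$ suffices. Otherwise use $\alpha_j=\alpha(1+(j-1)/n)$ for $1\le j\le n$. Then $\alpha/n\le\alpha_{\rm eff}\le2\alpha/n$ and
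$$\sum_j\kappa_j\le\sum_j\frac{(4n)^{n-1}}{(j-1)!\,(n-j)!}\le(8e)^n.$$
The left side of (4) is at most $3(8e)^n\delta^{1/(4A)}\sqrt\alpha\le3(8e)^ne^{-6n}\sqrt\alpha\le\sqrt{\alpha/n}$. Theorem 2 gives the error $C\sqrt{\alpha/n}$. ∎
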